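# THE COVERAGE OF SMOOTHED BAYESIAN BOOTSTRAP BANDS AT SMALL BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

The limiting frequentist coverage of the equal-tailed smoothed Bayesian bootstrap band is found for a positive Lipschitz density, a smooth unimodal kernel with compact support and bandwidths $b\le n^{-\delta}$, $\delta>\frac12$. It is nominal if $nb/\log n\to\infty$. If $nb/\log n\to c\in(0,\infty)$, it is an explicit power of the nominal level for $c$ above a critical value, and it jumps to zero below that value. Among i.i.d. weights with mean one, variance one and exponential moments, only Rubin's weights make this band exact in the limit whenever $nb/\log n\to\infty$. Efron's bootstrap needs $nb/\log^3n\to\infty$.

*Key words and phrases.* Bayesian bootstrap, confidence band, large deviations.

## 1. Introduction.

Suppose that $\mathbf X=(X_1,\dots,X_n)$ is an i.i.d. sample with distribution function $F_0$, density $f_0$ and empirical distribution function $F_n$. The Bayesian bootstrap (BB) of Rubin (1981) draws a distribution $D_n$ with mass $W_i/(W_1+\dots+W_n)$ at $X_i$, where the $W$'s are independent standard exponential variables. Lo (1987, Section 5) smoothed $D_n$ with a kernel $w$ and a bandwidth $b=b(n)$,

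$$f_n(s|D_n)=b^{-1}\int w((s-y)/b)\,D_n(dy),\tag{1.1}$$

and obtained probability bands from the conditional law of (1.1). For $b=n^{-\delta}$ with $\delta<\frac12$, he found that the BB and the bootstrap of Efron (1979) lead to the same band. He also asked in what sense either bootstrap is better than the other.

We ask how small $b$ can be before a BB probability band stops being a confidence band, and what its coverage is from then on. When a kernel window holds few observations, the law of (1.1) is skewed. We therefore replace Lo's symmetric band by the equal-tailed band [Beran (1988); Besag, Green, Higdon and Mengersen (1995)]. Fix $\alpha\in(0,1)$.

(1.2) *Step* 1: For $0\le s\le1$ and $0<u<\frac12$, find the lower and upper $u$-quantiles $q_-(s,u)$ and $q_+(s,u)$ of $f_n(s|D_n)$ given $\mathbf X$.

(1.3) *Step* 2: Let $\hat u$ be the supremum of those $u$ for which
$$P\{q_-(s,u)\le f_n(s|D_n)\le q_+(s,u)\text{ for all }s\in[0,1]\mid\mathbf X\}\ge1-\alpha .$$

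(1.4) *Step* 3: Report the band $[q_-(\cdot,\hat u),q_+(\cdot,\hat u)]$. If no $u$ qualifies, report the whole range of (1.1).

Let $\Gamma_n$ be the probability, under $F_0$, that this band contains $f_0$ throughout $[0,1]$. The same steps can be carried out with any other bootstrap.

EXAMPLE 1.1. Let $f_0$ be normal, let $w(v)$ be proportional to $(1-v^2)^4$ on $[-1,1]$ and let $\alpha=5\%$. For $b=n^{-1}\log^2n$, our results show that $\Gamma_n\to0.95$ for the BB and $\Gamma_n\to0$ for Efron's bootstrap. For $b=cn^{-1}\log n$ with $c$ large, the BB coverage has a limit slightly below $0.95$. As $c$ decreases, this limit stays away from zero until a critical value is reached, and then it drops to zero. The drop occurs while every window still contains data.

The limit theory of density bands begins with Bickel and Rosenblatt (1973). Combined with the coupling of Komlós, Major and Tusnády (1975), their argument works for $nb/\log^3n\to\infty$. Gaussian approximation also underlies the bootstrap bands of Chernozhukov, Chetverikov and Kato (2014). Hall and Owen (1993) constructed empirical likelihood bands. Varron and Van Keilegom (2011) found the first-order width of such bands for small bandwidths, without a limit distribution. For $nb\sim c\log n$ the kernel estimate is no longer uniformly consistent, and its strong limits are given by Deheuvels and Mason (1992). We know of no earlier limit for the coverage of a bootstrap or Bayesian band in that range. The two bootstraps were compared for a single mean by Weng (1989). Our question is also akin to that of Fan, Hall and Yao (2007) on how many $t$-tests the bootstrap can calibrate at once.

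Our starting point is that the Chernoff exponent of a BB average is also a log likelihood ratio for the data. This link between exponential weights and empirical likelihood is known; see Barbe and Bertail (1995), Ganesh and O'Connell (1999), Owen (2001) and Belomestny et al. (2023). It makes posterior and sampling tails agree on the exponential scale. We compute the constant factors by which they differ, and we locate the point at which gaps in the data destroy the agreement. The maximum of the likelihood ratio is treated by the change of measure of Siegmund and Yakir (2000). Rabinowitz and Siegmund (1997) give a related approximation for smoothed Poisson fields.

Section 2 gives the coverage of the BB bands for the density and the rate function. Section 3 treats other bootstraps and characterizes Rubin's weights. The proofs are in Section 4.

## 2. The smoothed Bayesian bootstrap.

The following conditions are in force throughout.

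**A1.** The kernel $w$ is a probability density with three continuous derivatives on the line. It is positive exactly on $(-1,1)$, nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$.

**A2.** The density $f_0$ is positive and Lipschitz on an open interval containing $[0,1]$.

**A3.** $b\le n^{-\delta}$ for some $\delta>\frac12$, and $nb/\log n\to c\in(0,\infty]$.

Write $z=1+\lambda w$, $z'=\lambda w'$ and $m_j=\int w^j$. Integrals of functions of $w$ are over $[-1,1]$. For $\lambda>-1/w(0)$, let

$$K(\lambda)=\int(z\log z-z+1),\qquad J(\lambda)=\int(\log z+z^{-1}-1).$$

Both functions vanish at $0$, increase strictly as $\lambda$ moves away from $0$, and tend to infinity with $\lambda$. As $\lambda\downarrow-1/w(0)$, $J$ tends to infinity because $w(0)-w(v)=O(v^2)$, while $K$ tends to a number $K_*<2$. Thus for $0<\eta<K_*$ each of the following sums has two terms:

$$A(\eta)=\eta^{-1/2}\sum_{\lambda:\,K(\lambda)=\eta}\frac{\int(z-1)^2/z}{\int(z-1)\log z}\Big(\int\frac{z'^2}{z}\Big)^{1/2},\tag{2.1}$$

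$$B(\eta)=\eta^{-1/2}\sum_{\lambda:\,J(\lambda)=\eta}\Big(\int\frac{z'^2}{z^2}\Big)^{1/2}.\tag{2.2}$$

With $A(0)=B(0)=2(2\int w'^2/m_2)^{1/2}$, both are positive and continuous on $[0,K_*)$. The function $A$ will measure how often $f_0$ leaves the band, and $B$ how often a BB draw does. Put $\eta(s)=1/\{cf_0(s)\}$ and

$$R(c)=\int_0^1A(\eta(s))\,ds\Big/\int_0^1B(\eta(s))\,ds .\tag{2.3}$$

In particular, $R(\infty)=1$.

The critical value comes from those $\lambda$ for which $z$ changes sign. With $z_+=\max(z,0)$, define

$$\Psi_\lambda(\beta)=\int(z_+^\beta-1)-\beta\lambda,\qquad
\eta_*=\inf_{\lambda<-1/w(0)}\ \sup_{0<\beta<1}\frac{-\Psi_\lambda(\beta)}{1-\beta},\tag{2.4}$$

and let $c_*=1/\{\eta_*\min_{[0,1]}f_0\}$.

**PROPOSITION 2.1.** $0<\eta_*<K_*$.

**THEOREM 2.1.** *Under A1–A3, the coverage of the BB band satisfies*

$$\Gamma_n\to1-\alpha\qquad\text{if }c=\infty,\tag{2.5}$$

$$\Gamma_n\to(1-\alpha)^{R(c)}\qquad\text{if }c_*<c<\infty,\tag{2.6}$$

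$$\Gamma_n\to0\qquad\text{if }c<c_*.\tag{2.7}$$

Both results are proved in Section 4. We do not treat $c=c_*$.

By Proposition 2.1, $R$ is bounded on $(c_*,\infty]$. Hence *the limiting coverage is discontinuous at $c_*$*. Below $c_*$ the band fails at points where the data have a gap under the top of the kernel. The gap is shorter than the window. Indeed, $\eta_*<2$, and for $1/(2\min f_0)<c<c_*$ the probability of an empty window tends to zero.

REMARK 2.1. The exponent $R$ is not identically one. Let $p_j=m_{2+j}/m_2$ and $r_j=\int w^jw'^2/\int w'^2$. Taylor expansion of (2.1) and (2.2) gives

$$\frac{A(\eta)}{A(0)}=1+\frac{2\eta}{m_2}\Big(\frac{7p_2}{12}-\frac{25p_1^2}{72}+\frac{p_1r_1}{12}+\frac{r_2}{2}-\frac{r_1^2}{8}\Big)+O(\eta^2),$$

$$\frac{B(\eta)}{B(0)}=1+\frac{2\eta}{m_2}\Big(-\frac{3p_2}{4}+\frac{10p_1^2}{9}-\frac{4p_1r_1}{3}+\frac{3r_2}{2}-\frac{r_1^2}{2}\Big)+O(\eta^2).$$

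For the kernel of Example 1.1, $R(c)=1+dc^{-1}\int_0^1ds/f_0(s)+O(c^{-2})$ with $d\approx1.14$.

Lo's smoothed BB rate function is $f_n(s|D_n)/\{1-F_n(s)\}$. Its equal-tailed band is the density band divided by $1-F_n$.

**COROLLARY 2.1.** *Theorem 2.1 also holds for the probability that this band contains the rate function $f_0/(1-F_0)$ on $[0,1]$.*

## 3. Other bootstraps.

Now form $D_n$ from i.i.d. real weights with mean one, variance one and a moment generating function that is finite near zero. (If the weights sum to zero, put $D_n=F_n$.) Denote their cumulants by $\kappa_j$. The exponential law has $\kappa_j=(j-1)!$, so for any other law there is a smallest $k\ge3$ with $\kappa_k\ne(k-1)!$. We also allow Efron's bootstrap, to which we assign the Poisson values $k=3$ and $\kappa_3=1$. Let $h=\log(1/b)$ and

$$\tau_n=\frac{h^{k/2}}{(nb)^{k/2-1}},\qquad
\gamma(s)=\frac{(k-1)!-\kappa_k}{k!}\,m_k\Big(\frac2{m_2}\Big)^{k/2}f_0(s)^{1-k/2}.\tag{3.1}$$

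**THEOREM 3.1.** *Assume A1–A3 with $c=\infty$, and let $\tau_n\to\tau\in[0,\infty]$. For nonexponential weights as above, and for Efron's bootstrap,*

$$\Gamma_n\to(1-\alpha)^R,\qquad R=\frac12\int_0^1\big\{e^{\tau\gamma(s)}+e^{(-1)^k\tau\gamma(s)}\big\}\,ds\in[0,\infty].\tag{3.2}$$

The proof is in Section 4. Since $\gamma$ never vanishes and has constant sign, $R=1$ only if $\tau=0$. Passing to subsequences gives the following.

**COROLLARY 3.1.** *Assume A1–A3 with $c=\infty$. For the bootstraps of Theorem 3.1, $\Gamma_n\to1-\alpha$ if and only if*

$$nb/(\log n)^{k/(k-2)}\to\infty .$$

*For Efron's bootstrap, $\Gamma_n\to0$ if $nb/\log^3n\to0$. Among the weights of this section, the exponential weights are the only ones for which $\Gamma_n\to1-\alpha$ for every such bandwidth sequence.*

This is one answer to Lo's question. Each further cumulant shared with the exponential law widens the range of valid bandwidths, and the full range singles out the BB.

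REMARK 3.1. The comparison concerns the band (1.2)–(1.4), which reads the bootstrap law as a posterior. It says nothing about studentized or otherwise corrected bootstrap bands.

## 4. Proofs.

The letters $C$ and $c_0$ denote positive constants that may change from line to line. The lemmas concern arbitrary sequences, so by a subsequence argument they hold uniformly where we need them to.

Put $\kappa(x)=\log Ee^{xW}$, which is $-\log(1-x)$ for the BB. A nonzero sequence $\lambda=\lambda_n$ is called *admissible* if it has constant sign and converges to a point of $(-1/w(0),\infty)$. When nonexponential weights are involved, that point must be $0$.

We begin with a local limit theorem, proved by the method of Stone (1965).

**LEMMA 4.1.** *Let $r\to\infty$. Let $Y=(r^{-1/2}L,S)\in\mathbb R\times\mathbb R^d$ converge in law to a centered normal vector whose first coordinate has a density $p$. Suppose that, for real $\omega$ and complex $\zeta$ in any fixed bounded sets and all large $n$,*

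$$|E\exp(i\omega L+\zeta\cdot Y)|\le C\exp(-c_0r\omega^2).\tag{4.1}$$

*Then*

$$\sup_xE[e^{|Y|};\ x\le L\le x+1]=O(r^{-1/2}).\tag{4.2}$$

*If $r^{-1/2}x_n\to x$, the measures $r^{1/2}P\{(L-x_n,S)\in\cdot\}$ converge vaguely to $p(x)$ times the product of Lebesgue measure and a probability measure.*

PROOF. Let $\psi$ be continuous, strictly positive and integrable, with a Fourier transform of compact support. A sum of two suitably shifted Fejér kernels will do. Then

$$r^{1/2}E[\psi(L-x_n)e^{\zeta\cdot Y}]=\frac1{2\pi}\int\hat\psi(r^{-1/2}\omega)\,E\exp\{i\omega r^{-1/2}(L-x_n)+\zeta\cdot Y\}\,d\omega .$$

Taking $\zeta\in\{-1,1\}^{d+1}$ gives (4.2). Next take $\zeta$ imaginary and replace $\psi(l)$ by $\psi(l)e^{i\xi l}$. By (4.1) and dominated convergence, the measures in question, weighted by $\psi$, have Fourier transforms converging to that of $p(x)\psi(l)\,dl\otimes\pi$. Here $\pi$ is the limiting normal law of $S$ given that the first coordinate is $x$. The continuity theorem completes the proof. □

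The next lemma is an estimate of the Bahadur–Rao (1960) type. For numbers $w_i\in[0,w(0)]$, put

$$G=\sum W_iw_i,\qquad \ell(y)=\sup_\lambda\Big\{-\lambda y-\sum\kappa(-\lambda w_i)\Big\}.\tag{4.3}$$

**LEMMA 4.2.** *Let $\lambda$ be admissible, let $y=\sum w_i\kappa'(-\lambda w_i)$ and suppose that $V=\sum\lambda^2w_i^2\kappa''(-\lambda w_i)\to\infty$. Then, uniformly for bounded $x$,*

$$P\{\lambda(G-y)\le x\}\sim(2\pi V)^{-1/2}e^{x-\ell(y)}.$$

PROOF. Put $L=\lambda(G-y)$ and $dQ/dP=e^{\ell(y)-L}$. The probability equals $e^{-\ell(y)}E_Q[e^L;L\le x]$. Under $Q$, $L$ has mean $0$ and variance $V$, and expansion of $\kappa$ shows that $V^{-1/2}L$ is asymptotically standard normal. For the arguments that occur,

$$\operatorname{Re}\kappa(a+i\omega)\le\kappa(a)-c_0\omega^2.\tag{4.4}$$

For exponential weights this follows from $\operatorname{Re}\kappa(a+i\omega)-\kappa(a)=-\frac12\log\{1+\omega^2/(1-a)^2\}$. For other weights the arguments tend to zero and Taylor's formula applies. Thus (4.1) holds with $r=V$, and Lemma 4.1 gives the result. □

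The main lemma will be applied once to the data and once to the weights. Fix $T>0$. Consider a random measure $\Xi$ on $[-2,T+2]$ and functions $g=g_{t,\lambda}(v)$ of one of two kinds.

**(P)** $\Xi$ is a Poisson process with intensity $\rho=N\,dv$, $\kappa(x)$ stands for $e^x-1$, and $g=\log\{1+\lambda w(t-v)\}$.

**(W)** $\Xi=\sum W_i\delta_{v_i}$, where the $v_i$ are fixed and $\rho=\sum\delta_{v_i}$. The measure $\rho/N$ converges weakly to Lebesgue measure, and $g=-\lambda w(t-v)$.

In both cases $E\exp\int g\,d\Xi=\exp\int\kappa(g)\,d\rho$. Therefore

$$\Lambda(t,\lambda)=\int g\,d\Xi-\int\kappa(g)\,d\rho$$

is a log likelihood ratio. Define functions of $\lambda$ by

$$D=\int\{g\kappa'(g)-\kappa(g)\}\,dv,\qquad I_1=\int\kappa''(g)(\partial_tg)^2dv,\qquad I_2=\int\kappa''(g)(\partial_\lambda g)^2dv .$$

**LEMMA 4.3.** *Let $\lambda_n$ be admissible, let $H\sim ND(\lambda_n)\to\infty$ and fix a sufficiently small $\varepsilon>0$. Let $\mathcal E$ be the event that $\Lambda(t,a\lambda_n)\ge H$ for some $(t,a)\in\Theta=[0,T]\times[1-\varepsilon,1+\varepsilon]$. Then*

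$$P(\mathcal E)\sim Te^{-H}\,\frac{\{I_1(\lambda_n)I_2(\lambda_n)\}^{1/2}}{2\pi|D'(\lambda_n)|}.\tag{4.5}$$

*If $\mathcal E'$ is such an event for a sequence of the opposite sign and a level $H'\sim H$, then $P(\mathcal E\cap\mathcal E')=o(e^{-H})$.*

PROOF. Put $r=N\lambda_n^2\asymp H$, and index $g$ and $\Lambda$ by $\theta=(t,a)$. Let $\Theta'$ be a slightly larger rectangle with $\Theta$ in its interior. Put $M=\max_{\Theta'}\Lambda$, $Z=\int_{\Theta'}e^{\Lambda}d\theta$ and $dQ_\theta/dP=e^{\Lambda(\theta)}$. Then

$$P(\mathcal E)=\int_{\Theta'}E_\theta[Z^{-1};\mathcal E]\,d\theta .\tag{4.6}$$

*The field under $Q_\theta$.* The measure $\Xi^\circ=\Xi-\kappa'(g_\theta)\rho$ is centered and has independent increments. Let $N^{1/2}\Delta$ be the supremum norm of its distribution function. Doob's inequality gives $E_\theta e^\Delta\le C$. We have

$$\Lambda(\theta')=\int g_{\theta'}\,d\Xi^\circ+\int\{g_{\theta'}\kappa'(g_\theta)-\kappa(g_{\theta'})\}\,d\rho.\tag{4.7}$$

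By integration by parts and A1, the first term has $C^2$ norm at most $Cr^{1/2}\Delta$ in $\theta'$.

The second term, divided by $r$, converges in $C^2$, uniformly in $\theta$, to a function $\Phi_\theta(\theta')$. When $\lambda_n\to0$, this uses $\kappa(x)=x+x^2/2+O(x^3)$. The integrand is strictly concave in $g_{\theta'}$ with its maximum at $g_\theta$, and the same is true of its rescaled limit. Hence $\Phi_\theta$ has a unique maximum, at $\theta$, with value $\phi(a)=\lim D(a\lambda_n)/\lambda_n^2$. Here $\phi'>0$. The Hessian at $\theta$ is $-\mathcal I(a)$, where

$$\mathcal I(a)=\lim\operatorname{diag}\{I_1(a\lambda_n)/\lambda_n^2,\ I_2(a\lambda_n)\}$$

is positive definite. The mixed term vanishes because it is the integral of $w'$ times a function of $w$.

*Reduction of (4.6).* The Lipschitz bound on $\Lambda$ gives $Z\ge c_0e^M(r+r^{1/2}\Delta)^{-2}$. So the event $\{\Delta>r^{1/4}\}$ contributes $o(e^{-H})$ to (4.6), and we discard it. On its complement, $\Lambda/r-\Phi_\theta\to0$ uniformly in $C^2$.

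Fix a small $d>0$. If $\theta$ is at distance at least $d$ from $\Theta$, then $\mathcal E$ forces $M\ge H+c_0r$, and the contribution is again negligible. For the other $\theta$, the maximizer of $\Lambda$ is within $o(1)$ of $\theta$. Laplace's method and Taylor's formula give

$$Z\sim\frac{2\pi e^M}{r\{\det\mathcal I(a)\}^{1/2}},\qquad M=\Lambda(\theta)+\{\tfrac12+o(1)\}\,S^{\mathsf T}\mathcal I(a)^{-1}S,\tag{4.8}$$

where $S=r^{-1/2}\nabla\Lambda(\theta)=r^{-1/2}\int\nabla g_\theta\,d\Xi^\circ$. Moreover $\mathcal E\subset\{M\ge H\}$, with equality if $\theta$ is at distance at least $d$ from the complement of $\Theta$. Since $d$ is arbitrary, (4.5) will follow from

$$r\int E_{(t,a)}[e^{H-M};\,M\ge H,\ \Delta\le r^{1/4}]\,\{\det\mathcal I(a)\}^{1/2}\,da\to\frac{\{\det\mathcal I(1)\}^{1/2}}{\phi'(1)},\tag{4.9}$$

uniformly in $t$, where the integral is over a fixed neighborhood of $1$.

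*Proof of (4.9).* Write $\Lambda(\theta)=\mu(\theta)+L$, with $L=\int g_\theta\,d\Xi^\circ$. We check that Lemma 4.1 applies to $Y=(r^{-1/2}L,S)$. The expectation in (4.1) equals

$$\exp\int\{\kappa(g+\chi)-\kappa(g)-\chi\kappa'(g)\}\,d\rho,\qquad\chi=i\omega g+O(N^{-1/2}).$$

Setting $\omega=0$ and expanding gives asymptotic normality. For the arguments that occur, $\operatorname{Re}\kappa(x+iy)\le\kappa(x)-c_0(1-\cos y)$. This is immediate in case (P) and follows from (4.4) in case (W). Also $1-\cos(y+y')\ge\frac12(1-\cos y)-\frac12y'^2$. The modulus is therefore at most

$$C\exp\Big\{-c_0\int(1-\cos\omega g)\,d\rho\Big\}.$$

Restrict this integral to a fixed interval on which $w(t-v)$ is positive but so small that $|\omega g|\le1$. This proves (4.1).

Since $\mu/r\to\phi$ in $C^1$, there is $a_n\to1$ with $\mu(t,a_n)=H$. Substitute $a=a_n+r^{-1/2}\sigma$. Then $r^{-1/2}(\mu-H)$ tends to $\sigma\phi'(1)$ and is at least $c_0|\sigma|$ in absolute value. Put $U=\Lambda(\theta)-H$, so that $c_0|\sigma|\le|Y|+|U|$. As $0\le M-\Lambda(\theta)\le C|S|^2$,

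$$e^{H-M}1\{M\ge H\}\le\frac{C(1+|S|)^8}{(1+|U|)^4}\le\frac{C(1+|Y|)^{10}}{(1+|\sigma|)^2(1+|U|)^2}.$$

By (4.2), $r^{1/2}$ times the expectation in (4.9) is at most $C(1+|\sigma|)^{-2}$, and large values of $(U,S)$ contribute uniformly little to it. By (4.8) and Lemma 4.1, it converges to $p(\sigma\phi'(1))$, because

$$\int e^{-(x+y)}1\{x+y\ge0\}\,dx=1\quad\text{for every }y.$$

Integration over $\sigma$ gives (4.9).

Finally, let $g_{\theta'}$ and $g_\theta$ have opposite signs. Since $\kappa(x)\ge x$, the second integrand in (4.7) is at most $g_{\theta'}\{\kappa'(g_\theta)-1\}\le0$. Thus $\mathcal E'$ is contained in the discarded event for large $n$. This proves the last assertion. □

By A3, $h=\log(1/b)\asymp\log n$, $nb\ge c_0h$ and $nb^2\to0$. If $c<\infty$, then $h\sim\log n$.

**LEMMA 4.4.** *Draw $n$ i.i.d. points. Consider $O(1/b)$ disjoint sets, each of probability $O(b)$, and for the $j$th set an event determined by the points in it. Let $p_j$ be its probability when $n$ is replaced by a Poisson$(n)$ variable. If $\max p_j\to0$ and $\sum p_j\to\nu\in[0,\infty]$, then the probability that none of the events occurs tends to $e^{-\nu}$.*

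PROOF. For large $C$, a given set holds more than $Cnb$ points with probability at most $b^3$ in either model. Remove these outcomes from the events. Suppose that a union of a fixed number of the sets has probability $p$ and holds $m=O(nb)$ points. The likelihood ratio of the two models on this union is

$$\frac{n!}{(n-m)!\,n^m}(1-p)^{n-m}e^{np}=1+O(nb^2).\tag{4.10}$$

For $\nu<\infty$, the factorial moments of the number of events that occur therefore converge to those of the Poisson$(\nu)$ law. For $\nu=\infty$, apply this to subfamilies. □

We now return to the band. Rescale by putting

$$v_i=X_i/b,\qquad t=s/b,\qquad w_i(t)=w(t-v_i),\qquad N(t)=nbf_0(bt).$$

Define $G(t)$ and $\ell_t$ by (4.3). Then $nbf_n(s|D_n)=G(t)/\bar W$, where $\bar W$ is the average weight. Let $y_\pm(t,u)$ be the lower and upper $u$-quantiles of $G(t)$ given $\mathbf X$. For Efron's bootstrap, $G$ is formed from the multinomial counts, while $y_\pm$, $\kappa$ and $\ell_t$ are computed from independent Poisson(1) weights.

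By Bernstein's inequality, the following hold on $[-2,1/b+2]$ with probability tending to one.

**D1.** Each unit interval contains at most $Cnb$ of the $v_i$.

**D2.** If $c=\infty$, each interval $[t,t']$ of length at most one contains $N(t)(t'-t)+O((nbh)^{1/2})$ of them.

Put $\epsilon_n=n^{-1/2}\log n$. Then $nb\epsilon_n\to0$, and $P\{|\bar W-1|>\epsilon_n\}\le b^3$ for large $n$.

**LEMMA 4.5.** *Consider the BB, or any of our bootstraps if $c=\infty$. Assume D1 and D2, let $b^2\le u\le b$ and fix $\varepsilon\in(0,1)$. For large $n$ and all $t$, the numbers*

$$\{1+O(\epsilon_n)\}\,y_\pm(t,u)\quad\text{and}\quad\{1+O(\epsilon_n)\}\,nb\,q_\pm(bt,u)$$

*lie between $y_\pm(t,(1-\varepsilon)u)$ and $y_\pm(t,(1+\varepsilon)u)$.*

PROOF. Let $\mathbf W$ be a vector of $O(nb)$ exponential weights and let $|x|\le1$. Compare the densities of $e^x\mathbf W$ and $\mathbf W$ on the set where the coordinates sum to at most $Cnb$. For large $C$ and every Borel set $\mathcal B$, this gives

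$$P\{e^x\mathbf W\in\mathcal B\}\le e^{C|x|nb}P\{\mathbf W\in\mathcal B\}+b^3.\tag{4.11}$$

The claim about $y_\pm$ follows for the BB.

If $c=\infty$, then by D2 we can choose $\lambda$ of either sign, with $|\lambda|\asymp(h/nb)^{1/2}$, so that the right side in Lemma 4.2 is $ue^x$. Since $y=O(nb)$, we have $\lambda y\epsilon_n\to0$. The claim about $y_\pm$ follows in this case too.

The claim about $q_\pm$ now follows from the bound on $\bar W$ or, for Efron's bootstrap, from (4.10). □

It is therefore enough to study

$$\Pi(u)=P\{y_-(t,u)\le G(t)\le y_+(t,u),\ 0\le t\le1/b\mid\mathbf X\},$$

$$\Gamma(u)=P\{y_-(t,u)\le N(t)\le y_+(t,u),\ 0\le t\le1/b\},$$

provided that our conclusions are stable under small relative changes of $u$. On a bounded interval $N(t)$ varies by a factor $1+O(b)$. By Lemma 4.5 we may thus replace the target $N(t)$ there by a constant $N$. We may do the same for the intensity of Poissonized data, since the likelihood ratio is $1+O(nb^2)$ when there are $O(nb)$ points.

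For $c<\infty$ some windows are atypical. The following bound deals with them.

**LEMMA 4.6.** *Consider the BB with $c<\infty$. Assume D1 and*

$$\min_{0\le t\le1/b}\max_iw_i(t)\ge n^{-2}.\tag{4.12}$$

*For $b^2\le u\le b$, the conditional probability that $G$ leaves $[y_-,y_+]$ on a given unit interval is at most $Ch^3u$.*

PROOF. By (4.12), $y_\pm\ge n^{-2}u\ge n^{-4}$. Only $O(h)$ observations matter on the interval. By unimodality, each function $\log\{w_i(t)+n^{-6}\}$ has total variation $O(h)$. Hence the interval can be cut into $O(h^3)$ pieces on which all these functions vary by at most $1/h$.

Outside an event of probability $b^3$, the relevant weights sum to $O(h)$. Then

$$G(t)\le e^{1/h}\{G(t')+Chn^{-6}\}$$

for any $t,t'$ in one piece. Choose $t'$ at which $y_+$ is within a factor $e^{1/h}$ of its infimum over the piece. An exit through the upper edge implies $G(t')\ge e^{-3/h}y_+(t',u)$. This has probability $O(u)$ by (4.11). For the lower edge, choose $t'$ at which $y_-$ is nearly maximal and argue in the same way. □

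From now on let $u(x)=xb(2\pi/h)^{1/2}$ for fixed $x>0$. Cut $[0,1/b]$ into intervals of lengths $T$ and $2$ alternately, where $T\ge2$. The last piece can be covered by one more interval of length $T$ and is negligible. Different intervals of the same kind involve disjoint sets of observations.

**LEMMA 4.7.** *For the BB with $c>c_*$, and for all our bootstraps with $c=\infty$,*

$$\Pi(u(x))\to\exp\Big\{-x\int_0^1B(\eta(s))\,ds\Big\}\quad\text{in probability.}$$

PROOF. Consider an interval on which, after translation, the data satisfy (W) with $N=nbf_0(s)$. Take independent weights. Choose $\lambda_n$ of either sign with $ND(\lambda_n)=h$. This sequence is admissible, since $D=J$ for the BB, and $D(\lambda)\sim m_2\lambda^2/2$ near zero for all weights. Define $H\sim h$ by

$$e^{-H}=u(x)\{2\pi N\lambda_n^2I_2(\lambda_n)\}^{1/2}.$$

For each $t$ there is $\lambda\sim\lambda_n$ for which the point $y$ of Lemma 4.2 has $\ell_t(y)=H$. That lemma shows that the corresponding edge of the band satisfies

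$$\ell_t(y_\pm(t,u(x)))=H+o(1),\tag{4.13}$$

uniformly in $t$. Positive $\lambda_n$ corresponds to the lower edge.

Now $\Lambda(t,\lambda)$ is affine in $G(t)$, and its supremum over $\lambda$ is $\ell_t(G(t))$. So an exit through this edge lies between two events $\mathcal E$ of Lemma 4.3 with levels $H+o(1)$. In case (W), $D'=\lambda I_2$, and (4.5) becomes

$$Tu(x)(N/2\pi)^{1/2}I_1^{1/2}=xTb\,(I_1/D)^{1/2}.$$

Adding the two edges, the exit probability is $xTb\{B(\eta(s))+o(1)\}$.

If $c=\infty$, D2 shows that this applies to every interval. Let $c_*<c<\infty$. Call an interval irregular if some interval within distance $2$ of it has a count that differs from $N$ times its length by more than $Nh^{-1/4}$. This has probability $O(\exp(-c_0h^{1/2}))$. Since $c\min f_0>1/\eta_*>\frac12$, a union bound shows that for some $d>0$ the data have no gap of length $2-d$, with probability tending to one. Then (4.12) holds. By Lemma 4.6, the exit probabilities of the irregular intervals have a sum that tends to zero in probability.

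Given $\mathbf X$, exits on the long intervals are independent; for Efron's bootstrap use Lemma 4.4 instead. Their probabilities have limiting sum $xT(T+2)^{-1}\int B(\eta(s))\,ds$. The short intervals contribute $O(1/T)$. Let $T\to\infty$. □

**LEMMA 4.8.** *Let the $v_i$ form a Poisson process of intensity $N=nbf_0(s_n)$, where $s_n\to s\in[0,1]$. Let $p_n$ be the probability that $N\notin[y_-(t,u(x)),y_+(t,u(x))]$ for some $t\in[0,T]$. Then $p_n\to0$, and $p_n/(xTb)$ converges*

(a) *to $A(\eta(s))$ for the BB with $c>c_*$;*

(b) *to $\frac12A(0)\{e^{\tau\gamma(s)}+e^{(-1)^k\tau\gamma(s)}\}$ under the conditions of Theorem 3.1.*

PROOF. In case (P),

$$\Lambda(t,\lambda)=\sum\log\{1+\lambda w_i(t)\}-\lambda N.\tag{4.14}$$

Extend this to all real $\lambda$, taking the logarithm of a nonpositive number to be $-\infty$. For exponential weights, (4.3) shows that $\ell_t(N)=\sup_\lambda\Lambda(t,\lambda)$.

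*The case $c<\infty$.* Put $\eta=\eta(s)=\lim h/N$, so that $\eta<\eta_*<2$. Outside an event of probability $o(b)$, there are $O(N)$ points in $[-2,T+2]$ and $\max_iw_i(t)\ge c_0$ for all $t\in[0,T]$. The maximizer $\hat\lambda(t)$ of (4.14) then exists and is bounded. It solves $\sum w_i/(1+\hat\lambda w_i)=N$.

Tilt the weights by $\hat\lambda$ as in Lemma 4.2. Then $G(t)-N$ is centered and log-concave, with standard deviation at most $N$. A standardized log-concave density is bounded below by an absolute constant on $[-\frac19,\frac19]$ [Lovász and Vempala (2007), Section 5]. Hence both conditional probabilities $P\{G(t)\le N\}$ and $P\{G(t)\ge N\}$ are at least $c_0N^{-1}e^{-\ell_t(N)}$. A miss at $t$ therefore implies

$$\ell_t(N)\ge h-O(\log h).\tag{4.15}$$

We next identify the data that satisfy (4.15). In the weak topology, $\Xi/N$ obeys the large deviation principle with speed $N$ and good rate function

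$$\mathcal K(\xi)=\int(\varphi\log\varphi-\varphi+1)\quad\text{if }\xi=\varphi\,dv,$$

and $\mathcal K(\xi)=\infty$ otherwise [Lynch and Sethuraman (1987)]. With $z=1+\lambda w(t-\cdot)$, put $\Lambda_\xi(t,\lambda)=\int\log z_+\,d\xi-\lambda$. This is jointly upper semicontinuous in $(\xi,t,\lambda)$. Young's inequality gives, for $\beta>0$,

$$\mathcal K(\xi)\ge\beta\Lambda_\xi(t,\lambda)-\Psi_\lambda(\beta),\tag{4.16}$$

with equality only for $\varphi=z_+^\beta$.

Suppose that $\mathcal K(\xi)\le\eta\le\Lambda_\xi(t,\lambda)$. If $\lambda<-1/w(0)$, then by (2.4) some $\beta\in(0,1)$ has $-\Psi_\lambda(\beta)>(1-\beta)\eta$. This contradicts (4.16). So $\lambda\ge-1/w(0)$ and $\Psi_\lambda(1)=0$. Now (4.16) with $\beta=1$ forces

$$\xi=z\,dv,\qquad K(\lambda)=\eta.\tag{4.17}$$

Fix $\varepsilon'>0$. Consider the $\xi$ for which some $(t,\lambda)$ in our compact range has $\Lambda_\xi(t,\lambda)\ge\eta-d$, while $(\xi,t,\lambda)$ is at distance at least $\varepsilon'$ from the solutions of (4.17). These $\xi$ form a closed set. Since $\mathcal K$ has compact level sets, its infimum over this set exceeds $\eta$ for small $d>0$. The set thus has probability $o(b)$.

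Off this set, at every $t$ satisfying (4.15), $\hat\lambda(t)$ is close to a root $\lambda$ of $K(\lambda)=\eta$. Also, the variance $V$ of Lemma 4.2 has $V/N$ close to

$$\int\Big(\frac{z-1}{z}\Big)^2z=\int\frac{(z-1)^2}{z}.$$

For each root define $H$ by $e^{-H}=u(x)\{2\pi N\int(z-1)^2/z\}^{1/2}$. By Lemma 4.2, a miss on the corresponding side lies between the events $\mathcal E$ with levels $H\pm\varepsilon''$, where $\varepsilon''\to0$ as $\varepsilon'\to0$. Here we also use concavity, which shows that $\hat\lambda(t)$ has the sign of any $\lambda$ with $\Lambda(t,\lambda)>0$.

In case (P),

$$D=K,\qquad D'=\int w\log z,\qquad I_1=\int z'^2/z,\qquad I_2=\int w^2/z.$$

Substituting in (4.5) and adding the two sides gives (a).

*The case $c=\infty$.* Outside an event of probability $o(b)$, the distribution function of $\Xi-N\,dv$ is $O((Nh)^{1/2})$ on $[-2,T+2]$. Then (4.13) holds with $e^{-H}=u(x)(4\pi h)^{1/2}$. Let

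$$\Lambda^W(t,\lambda)=-\lambda N-\sum\kappa(-\lambda w_i(t)),$$

whose maximum over $\lambda$ is $\ell_t(N)$. Both $\Lambda$ and $\Lambda^W$ are concave in $\lambda$ and vanish at zero, with the common slope $\sum w_i-N=O((Nh)^{1/2})$. Both have second derivative $-Nm_2\{1+o(1)\}$ for $\lambda=O((h/N)^{1/2})$. Their maximizers are therefore asymptotically equal, and both maxima are $\frac12Nm_2\hat\lambda^2\{1+o(1)\}$.

For the BB, $\Lambda^W=\Lambda$. Otherwise, the definition of $k$ gives

$$\Lambda^W-\Lambda=\{1+o(1)\}\frac{(k-1)!-\kappa_k}{k!}\,m_kN(-\lambda)^k .$$

Evaluate this at the two maximizers and use (4.13). A miss at $t$ with $\hat\lambda<0$ is then equivalent to

$$\max_\lambda\Lambda(t,\lambda)\ge H-\{1+o(1)\}\tau_n\gamma(s)+o(1),$$

with error terms that are uniform in $t$ and in the data. For $\hat\lambda>0$, replace $\gamma$ by $(-1)^k\gamma$. For the BB, the term in $\tau_n$ is absent. Since $\tau_n=o(h)$, all these levels are asymptotic to $h$.

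Put $\lambda_n=\pm(2h/Nm_2)^{1/2}$. The maximum may be restricted to $|\lambda/\lambda_n-1|\le\varepsilon$. Indeed, if $\hat\lambda/\lambda_n<1-\varepsilon$, the level is not reached on this side. If $\hat\lambda/\lambda_n>1+\varepsilon$, then $\Lambda(t,(1+\varepsilon)\lambda_n)\ge\{(1+\varepsilon)^2-o(1)\}h$.

Lemma 4.3 now applies. Since $(I_1I_2)^{1/2}/|D'|\to(\int w'^2/m_2)^{1/2}$ and $e^{-H}=2^{3/2}\pi xb$, it gives (b) and the remaining case of (a). □

PROOF OF PROPOSITION 2.1. For $0\le y\le1$ and $d=1-\beta\in(0,1)$,

$$y^\beta\ge y-d\,y\log y+\tfrac12d^2y\log^2y.$$

Hence, for $\lambda<-1/w(0)$,

$$\frac{-\Psi_\lambda(\beta)}{1-\beta}\le\Psi_\lambda'(1)-\frac d2\Psi_\lambda''(1)-\frac{\Psi_\lambda(1)}d\le\Psi_\lambda'(1)-\{2\Psi_\lambda(1)\Psi_\lambda''(1)\}^{1/2}.$$

Take $\lambda=-(1+x)/w(0)$ with $x\downarrow0$. Then $\Psi_\lambda'(1)=K_*+O(x\log(1/x))$, and $\Psi_\lambda''(1)$ stays away from zero. Since $w(0)-w(v)=O(v^2)$,

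$$\Psi_\lambda(1)=\int(-z)_+\ge c_0x^{3/2}.$$

The bound is thus below $K_*$ for small $x$, which proves $\eta_*<K_*$.

As $\beta\downarrow0$, the quotient in (2.4) tends to the length of $\{z\le0\}$. This length is bounded below when $\lambda$ stays away from $-1/w(0)$. Near $-1/w(0)$, take $\beta=\frac12$. The quotient is then continuous in $\lambda$ and equals $\int(1-z^{1/2})^2>0$ at that point. Hence $\eta_*>0$. □

PROOF OF (2.5), (2.6) AND THEOREM 3.1. By Lemmas 4.5 and 4.7 and the monotonicity of the band in $u$,

$$\hat u/u(1)\to x_\alpha=-\log(1-\alpha)\Big/\int_0^1B(\eta(s))\,ds\quad\text{in probability.}$$

Denote the limit in Lemma 4.8 by $a(s)$. Apply Lemma 4.4 to the long intervals and, if $a$ is finite, to the short ones. Letting $T\to\infty$ gives

$$\Gamma(u(x))\to\exp\Big\{-x\int_0^1a(s)\,ds\Big\}.$$

With probability tending to one, the reported band lies between the bands with levels $u(x_\alpha-\varepsilon)$ and $u(x_\alpha+\varepsilon)$. Use Lemma 4.5 and let $\varepsilon\downarrow0$. □

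PROOF OF (2.7). If (4.12) fails, then for some $s$ every value of $f_n(s|D_n)$ is at most $n^{-2}/b=o(1)$, and the band misses $f_0$. If (4.12) and D1 hold, Lemmas 4.5 and 4.6 give $\hat u\ge2bh^{-4}$ for large $n$. By Lemma 4.5 it remains to show that $\Gamma(bh^{-4})\to0$.

Choose $s_0$ with $\eta=\eta(s_0)>\eta_*$. We claim that some $\lambda<-1/w(0)$ and $\beta>0$ satisfy

$$\beta\Psi_\lambda'(\beta)-\Psi_\lambda(\beta)<\eta<\Psi_\lambda'(\beta).\tag{4.18}$$

As $\Psi_\lambda'$ is continuous and strictly increasing, it is enough to obtain this with $\le$ in place of the second inequality. Note that

$$\Psi_\lambda'(1)=\int(z_+\log z_+-z+1)$$

increases continuously from $K_*$ to $\infty$ as $\lambda$ decreases from $-1/w(0)$.

If $\eta>K_*$, take $\beta=1$ and choose $\lambda$ with $\Psi_\lambda'(1)=\eta$. The claim holds because $\Psi_\lambda(1)>0$.

If $\eta\le K_*$, choose $\lambda$ for which the supremum in (2.4) is below $\eta$. If some $\beta\in(0,1)$ has $\Psi_\lambda'(\beta)=\eta$, that $\beta$ will do. Otherwise $\eta<\Psi_\lambda'(\beta)\le\Psi_\lambda'(1)$ on $(0,1)$, and any sufficiently small $\beta$ will do. This proves the claim.

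Now consider one window of Poisson data with intensity $N=nbf_0(s)$. Change the intensity to $Nz_+^\beta$. The log likelihood ratio is $\beta\Lambda-N\Psi_\lambda(\beta)$, with $\Lambda$ as in (4.14). Under the new law, $\Lambda/N\to\Psi_\lambda'(\beta)$ in probability. By (4.18), there is $d>0$ such that, for all $s$ near $s_0$ and large $n$, the original law satisfies

$$P\{\Lambda\ge(1+d)h\}\ge e^{-(1-d)h}=b^{1-d}.$$

This event requires the interval $\{z\le0\}$ to be free of data, so its probability tends to zero. There are at least $c_0/b$ disjoint windows with $s$ near $s_0$. By Lemma 4.4, the event occurs in one of them with probability tending to one. At the center $t$ of that window, Markov's inequality gives

$$P\{G(t)\ge N\mid\mathbf X\}\le e^{-\Lambda}\le b^{1+d}<bh^{-4}.$$

Thus $N$ lies above $y_+(t,bh^{-4})$, as required. □

PROOF OF COROLLARY 2.1. The rate band contains $f_0/(1-F_0)$ exactly when the density band contains $f_0(1-F_n)/(1-F_0)$. By A2, $F_0(1)<1$. With probability tending to one, the last function is therefore $f_0\{1+O(\epsilon_n)\}$, uniformly on $[0,1]$. By Lemma 4.5, such a factor does not affect the preceding proofs. □
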